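\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\adj}{adj}

\title[Completions of missing data matrices]{Limiting spectral distributions of completions of missing data matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_n$ be an $n\times n$ iid matrix, or a real elliptic matrix with bounded moments, whose entries have mean zero, variance one and sufficiently regular densities. We study the eigenvalues of $n^{-1/2}X_n$ when some entries are missing and are filled with arbitrary values, which may depend on $X_n$. We show that, almost surely, no change of $o(n)$ entries affects the circular or elliptic law. For complex iid matrices this is sharp for every pattern: all completions obey the circular law if and only if $o(n)$ entries are missing. If $\alpha n$ entries are missing, with $\alpha<1$, and they lie in $o(n)$ rows and columns, then every limiting spectral distribution is within total variation distance $\alpha$ of the original one. In the complex iid case we determine all of these limits. Finally, for real Gaussian iid matrices, arbitrarily small changes to a positive proportion of one row can create an atom at zero while the limit in $\ast$-distribution remains circular.
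\end{abstract}

\maketitle

\section{Introduction}

The circular law states that the eigenvalues of a normalized iid matrix become uniformly distributed on the unit disk. It was proved under the second moment assumption by Tao and Vu \cite{TV}; see \cite{BC} for its history. Correlating the $(i,j)$-th and $(j,i)$-th entries turns the disk into an ellipse \cite{NO}. In $\ast$-distribution, these matrices converge to circular and elliptic variables \cite{AB}.

Adhikari and Ahir \cite{AA} studied the \emph{missing data matrix} $D_n\odot X_n$, where $D_n$ is a deterministic $0/1$ matrix and $\odot$ is the entrywise product. They showed that the limit in $\ast$-distribution is unchanged exactly when $o(n^2)$ entries are missing, and conjectured the same criterion for the circular law. The eigenvalues of matrices with a deterministic variance profile were described by Cook et al.\ \cite{CHNR} under an admissibility condition. Recently Han and Song \cite{HS} treated general profiles, under a mild continuity condition on the entries.

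In these models a missing entry is replaced by zero. In this article we ask how much of the theory survives when it may be replaced by any value. We call the resulting matrix a \emph{completion}. The values may depend on the observed entries, as they do in most methods of imputation.

Two lines of earlier work are closest to this question. The first shows that the circular law is stable under a \emph{deterministic} perturbation of rank $o(n)$ and controlled size \cite{TV,Bor}. These results do not apply to perturbations that depend on the matrix. Indeed, the second line shows that $n$ well chosen entries can determine the whole spectrum. One may use a row of a generic matrix \cite{Won} or, over $\C$, the diagonal \cite{Fr}. Helton, Rosenthal and Wang \cite{HRW} proved that any $n$ entries of a generic complex matrix, one of them diagonal, produce a dense set of spectra. With fewer entries one can prescribe some of the eigenvalues, but these results do not locate the others, and there is no interlacing inequality to do so. Adversarial changes of entries have been studied for the rank of a random matrix \cite{FLM}. We know of no earlier bound of this kind for the limiting spectral distribution.

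Throughout, the entries have regular densities (Assumption \ref{a2}). Our first result is a lower bound on the number of entries needed to change the spectrum. No change of $o(n)$ entries, of any size and at any positions, affects the circular or elliptic law. If the change has rank $o(n)$, or more generally is negligible in the sense of Section \ref{sec2}, then moving a proportion $\alpha$ of the limiting spectrum requires $(\alpha-o(1))n$ entries. See Theorem \ref{thm1}.

Our second result shows that this bound is exact. For complex iid matrices and every pattern of $\alpha n$ missing entries lying in $o(n)$ rows and columns, we find all possible limits. For real matrices we do the same when the pattern lies in one row. The answer is a condition on logarithmic potentials, and it depends on the pattern only through $\alpha$. See Theorem \ref{thm2}. Our third result shows, for real Gaussian matrices, that large imputed values are not needed. Small errors in one row destroy the circular law and preserve the $\ast$-limit found in \cite{AA}. See Theorem \ref{thm3}. Thus the $o(n^2)$ criterion conjectured in \cite{AA} cannot be extended from zero filling even to uniformly accurate imputation. We do not address zero filling itself, nor discrete entries.

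The proof of Theorem \ref{thm1} is a quantitative count of parameters. If the spectrum has moved in a region, then the resolvent is very large throughout that region. After a small random perturbation, a random scalar entry of the resolvent has as many zeros there as the circular law predicts. The reciprocal of this entry has a very small residue at each such zero. We show that each small residue costs as much probability as one free entry can supply. The use of small Gaussian noise to restore the expected logarithmic potential comes from \'Sniady \cite{Sn} and Guionnet, Wood and Zeitouni \cite{GWZ}.

Section \ref{sec2} contains the definitions, and Section \ref{sec3} the statements. Theorem \ref{thm1} is proved in Section \ref{sec4}, and Theorems \ref{thm2} and \ref{thm3} in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

Let $\F$ be $\R$ or $\C$, and put $\beta=\dim_\R\F$. The empirical spectral distribution (ESD) of an $n\times n$ matrix gives mass $1/n$ to each eigenvalue, counted with algebraic multiplicity. Since eigenvalues may escape to infinity, we use vague convergence, and limits may have mass less than one. Random matrices $M_n$ converge in $\ast$-distribution to a variable $x$ if the expected normalized trace of each word in $M_n,M_n^*$ converges to the corresponding moment of $x$.

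For $|\rho|<1$, an elliptic variable is $e=\sqrt{(1+\rho)/2}\,\mathsf s+i\sqrt{(1-\rho)/2}\,\mathsf s'$, where $\mathsf s,\mathsf s'$ are free standard semicircular variables. It is called circular when $\rho=0$. Let $\mu_\rho$ be the uniform probability measure on the ellipse
\[
\Big\{x+iy:\ \frac{x^2}{(1+\rho)^2}+\frac{y^2}{(1-\rho)^2}\le1\Big\},
\]
and let $U(z)=\int\log|z-w|\,d\mu_\rho(w)$. The function $U$ is continuous.

The Riesz measure of a subharmonic function $u\not\equiv-\infty$ is $\frac1{2\pi}\Delta u$. For $0\le\alpha<1$ we define
\[
\cL_\alpha=\Big\{\tfrac1{2\pi}\Delta u:\ u\text{ is subharmonic on }\C,\ \ u\le U,\ \ \mu_\rho(\{u<U\})\le\alpha\Big\}.
\]
The closed set $\{u=U\}$ is called the \emph{contact set}.

We write $A_n=n^{-1/2}X_n$. Given a $0/1$ matrix $D_n$, a (normalized) \emph{completion} of $D_n\odot X_n$ is any $M_n\in\F^{n\times n}$ with $D_n\odot M_n=D_n\odot A_n$.

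A sequence of $n\times n$ matrices $B_n$ is \emph{negligible} if, for every $\eps>0$, only $o(n)$ singular values of $B_n$ exceed $\eps$. Equivalently, $B_n$ is the sum of a matrix of rank $o(n)$ and a matrix of operator norm $o(1)$. For example, this holds if $\|B_n\|_\HS^2=o(n)$.

We also use the following notation:
\begin{align*}
\|B\|_0&:=\text{the number of nonzero entries of }B,\\
s_1(M)\le\dots\le s_n(M)&:=\text{the singular values of $M$, in \emph{increasing} order},\\
\adj M&:=\text{the adjugate of }M,\\
\D(z,r)&:=\{w\in\C:|w-z|<r\}.
\end{align*}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Main results}\label{sec3}

We make two assumptions. Case (b) of the first is the model of \cite{AA}.

\begin{assu}\label{a1}
The entries $x_{ij}\in\F$ of $X_n$ satisfy $\E x_{ij}=0$ and $\E|x_{ij}|^2=1$, and one of the following holds.
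\begin{enumerate}
\item[(a)] $X_n$ is the top left corner of an infinite iid array. In this case $\rho=0$.
\item[(b)] $\F=\R$. The diagonal entries and the pairs $(x_{ij},x_{ji})$, $i<j$, are independent, $\E x_{ij}x_{ji}=\rho\in(-1,1)$ for $i\ne j$, and $\sup_{n,i,j}\E|x_{ij}|^k<\infty$ for every $k$.
\end{enumerate}
\end{assu}

\begin{assu}\label{a2}
There are $K,\gamma>0$ such that the following hold for all $n,i,j$.
\begin{enumerate}
\item[(i)] Given the other entries, $x_{ij}$ has a density on $\F$ bounded by $K$.
\item[(ii)] Adding $t\in\F$ to $x_{ij}$ changes the law of $X_n$ by at most $K|t|^\gamma$ in total variation.
\end{enumerate}
\end{assu}

Assumption \ref{a2} holds for standard Gaussian iid matrices and for real Gaussian elliptic matrices. It also holds for iid entries with a bounded density of bounded variation, such as a uniform law on an interval or a disk.

\begin{thm}\label{thm1}
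Under Assumptions \ref{a1} and \ref{a2}, the following holds almost surely. For every $\alpha\in[0,1)$ and every negligible sequence $B_n\in\F^{n\times n}$ with $\limsup\|B_n\|_0/n\le\alpha$, every subsequential vague limit $\mu$ of the ESD of $A_n+B_n$ belongs to $\cL_\alpha$ and satisfies
\begin{equation}\label{tv}
|\mu(\Gamma)-\mu_\rho(\Gamma)|\le\alpha\quad\text{for all Borel sets }\Gamma\subset\C.
\end{equation}
In particular, for every sequence $B_n\in\F^{n\times n}$ with $\|B_n\|_0=o(n)$, the ESD of $A_n+B_n$ converges weakly to $\mu_\rho$.
\end{thm}

The exceptional event does not depend on $(B_n)$. Hence both the positions and the values may be chosen after seeing $X_n$. The next theorem shows that the set $\cL_\alpha$ cannot be reduced.

\begin{thm}\label{thm2}
Suppose Assumptions \ref{a1} and \ref{a2} hold, and let $D_n$ be $0/1$ matrices with $m_n$ zeros. Then the following statements hold almost surely.
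\begin{enumerate}
\item[(i)] Let $\F=\C$. The circular law holds for every sequence of completions of $D_n\odot X_n$ if and only if $m_n/n\to0$.
\item[(ii)] Let $\F=\C$ and $m_n/n\to\alpha<1$, and suppose that the zeros of $D_n$ are covered by $o(n)$ rows and columns. A measure is the vague limit of the ESDs of some sequence of completions if and only if it belongs to $\cL_\alpha$.
\item[(iii)] Let $\F=\R$ and $m_n/n\to\alpha<1$, and suppose that the zeros of $D_n$ lie in one row. A measure is such a limit if and only if it belongs to $\cL_\alpha$ and is invariant under complex conjugation.
\end{enumerate}
\end{thm}

\begin{remark}
Take $\rho=0$. Computing radial potentials shows that $\cL_\alpha$ contains
\[
\alpha\delta_0+\mu_0|_{\{|z|^2\ge\alpha\}}\qquad\text{and}\qquad\mu_0|_{\{|z|^2\le1-\alpha\}}.
\]
Both give equality in \eqref{tv}. Membership in $\cL_\alpha$ is stronger than \eqref{tv}. For instance, spread the mass of a small disk $\D(0,r)$ uniformly on its boundary. The difference between the new potential and $U$ attains its maximum only at $0$, so the new measure lies in no $\cL_\alpha$ with $\alpha<1$. Thus the completions in (ii) can gather the eigenvalues of a small disk at its center but cannot spread them uniformly on its boundary while leaving the rest in place. A different obstacle problem, for the conditioned Ginibre ensemble, appears in \cite{ASZ}.

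Negligibility is needed for \eqref{tv}. Let $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1/2$, and let $B$ have the value $t$ at $(2i-1,2i)$ for $i\le m$ and zero elsewhere. As $t\to\infty$, $t^{-m}\det(z-A_n-B)$ converges to a polynomial that almost surely has degree $n-2m$. So $2m$ eigenvalues escape to infinity.
\end{remark}

Theorem \ref{thm2} gives no bound on the imputed values. In the last result they are close to the true ones.

\begin{thm}\label{thm3}
Let $X_n$ have iid real $N(0,1)$ entries, and let $0<a<\alpha\le1$. Suppose that the deterministic $0/1$ matrix $D_n$ has at least $\alpha n$ zeros in its first row. There are random completions $M_n$ and a constant $\kappa=\kappa(a,\alpha)$, tending to $0$ as $a\to0$ with $\alpha$ fixed, such that:
\begin{enumerate}
\item[(i)] $\sqrt n\,M_n$ differs from $X_n$ only in the first row, by at most $\kappa$ in each entry;
\item[(ii)] $M_n$ converges in $\ast$-distribution to a circular variable, and independent copies of $M_n$ are asymptotically free;
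\item[(iii)] almost surely, for all large $n$, zero is an eigenvalue of $M_n$ of algebraic multiplicity at least $an$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem \ref{thm1}}\label{sec4}

We begin with three facts and six lemmas. The lemmas are proved after the theorem.

\begin{fact}\label{f1}
Under Assumption \ref{a1}, almost surely, $\|A_n\|_\HS^2\le2n$ for all large $n$, and for every $z\in\C$ the empirical distribution of the singular values of $A_n-z$ converges weakly to the law $\nu_z$ of $|e-z|$. Moreover, $\int\log s\,d\nu_z(s)=U(z)$ for every $z$.
\end{fact}

For case (a), see \cite[Section 4]{BC}. In case (b), convergence in expectation follows from the $\ast$-convergence in \cite[Theorem 1]{AB}. It holds almost surely by the bounded differences inequality, since $X_n$ is a sum of $n$ independent matrices of rank at most two. A countable dense set of $z$ suffices, because singular values are $1$-Lipschitz in $z$. The bound on $\|A_n\|_\HS$ follows from the strong law in case (a) and from Chebyshev's inequality in case (b). The last identity says that $\mu_\rho$ is the Brown measure of $e$; see \cite{BL}.

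\begin{fact}[Theorem 4.1.9 of \cite{Hor}]\label{f2}
Let $u_n$ be subharmonic on $\C$ and locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence the Riesz measures converge vaguely, and $\limsup u_n\le u$ everywhere, with equality almost everywhere. Also,
\[
\limsup_n\,\sup_\Gamma\,(u_n-f)\le\sup_\Gamma\,(u-f)
\]
for every compact $\Gamma$ and continuous $f$.
\end{fact}

\begin{fact}[\cite{War}; Theorem 6.2.1 of \cite{Mat}]\label{f3}
A family of $s\ge d$ real polynomials of degree at most $\ell$ in $d$ variables has at most $(50\ell s)^d$ sign patterns in $\{-,0,+\}^s$.
\end{fact}

The first lemma gives a finite net for the unbounded set of sparse matrices.

\begin{lemma}\label{net}
Let $n\ge2$, $1\le m\le n$ and $0<\delta<1$. There is a set $\cN(m,\delta)\subset\{B\in\F^{n\times n}:\|B\|_0\le m\}$ of size at most $n^{Cn}\delta^{-\beta m}$, with $C$ absolute, which has the following property. For each $B\in\F^{n\times n}$ with $\|B\|_0\le m$ there is $B'\in\cN(m,\delta)$ such that
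\[
s_j(Y+B')\le2s_j(Y+B)+2\delta(2+\|Y\|)^2
\]
whenever $Y\in\C^{n\times n}$, $\delta(2+\|Y\|)\le1/2$ and $s_j(Y+B)\le1$. The same holds with $B$ and $B'$ interchanged.
\end{lemma}

The second is a uniform version of an overcrowding estimate. For estimates of this type with a fixed matrix, see Nguyen \cite{Ng}.

\begin{lemma}\label{mid}
There is $c>0$ such that, almost surely, for all large $n$,
\[
s_j(A_n+B-z)\ge c(j/n)^{3/2}
\]
for all $B\in\F^{n\times n}$ with $\|B\|_0\le n$, all $|z|\le3$ and all $n^{2/3}\le j\le n$.
\end{lemma}

\begin{lemma}\label{det}
Fix an outcome for which Fact \ref{f1} and Lemma \ref{mid} hold, and let $n$ run through any infinite set. Let $B_n\in\F^{n\times n}$ be negligible with $\|B_n\|_0\le n$, and let $\|R_n\|\le1/n$. Put
\[
Q_n=(I+B_nB_n^*)^{-1/2},\qquad T_n(z)=Q_n(A_n+R_n+B_n-z).
\]
\begin{enumerate}
\item[(i)] For $j_0=1,2$, the functions $\frac1n\sum_{j\ge j_0}\log s_j(T_n(z))$ are locally uniformly bounded above, and their upper limit is at most $U(z)$ at every $z$.
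\item[(ii)] If $z_n\to z$, $|z_n|\le3$ and $s_1(A_n+R_n+B_n-z_n)\ge n^{-L}$ for a constant $L>0$, then $\frac1n\log|\det T_n(z_n)|\to U(z)$.
\end{enumerate}
\end{lemma}

For an $n\times n$ matrix $M$ and vectors $\xi,\eta\in\R^n$, define
\[
p(z)=\det(z-M),\qquad q(z)=\xi^T\adj(z-M)\,\eta.
\]
Let $N_t(M,\xi,\eta)$ be the number of simple zeros $\zeta$ of $q$ with $|p(\zeta)/q'(\zeta)|\le t$. The next lemma is the main estimate. The important point is that $\theta$ may be arbitrarily close to $1$, so that the exponent matches the one in Lemma \ref{net}.

\begin{lemma}\label{res}
Let $n\ge2$, $0<\theta<1$, $0<\sigma,t\le1$ and $M_0\in\F^{n\times n}$. Let $G$ be a standard Gaussian matrix over $\F$, and suppose that $\xi,\eta\in\R^n$ satisfy
\begin{equation}\label{vec}
\|\xi\|\le n,\qquad\|\eta\|\le n,\qquad|\xi^T\eta|\ge1/n.
\end{equation}
Then, for all $k\ge1$ and a constant $C$ depending only on $\theta$,
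\[
\Prob\big(N_t(M_0+\sigma G,\xi,\eta)\ge k\big)\le(n/\sigma)^{Cn}\,t^{\theta\beta k}.
\]
\end{lemma}

\begin{lemma}\label{trans}
Let $M\in\C^{n\times n}$ have distinct eigenvalues, and let $\xi,\eta$ be independent standard Gaussian vectors in $\R^n$. With probability $1-O(n^{-1/2})$, uniformly in $M$, every zero $\zeta$ of $q$ with $|\zeta|\le3$ is simple and satisfies
\[
|p(\zeta)/q'(\zeta)|\le n^{14}s_1(M-\zeta).
\]
\end{lemma}

The last lemma is a known type of statement about the Laplacian on a level set; compare \cite{APR}. We include a proof.

\begin{lemma}\label{contact}
Let $u\not\equiv-\infty$ be subharmonic on $\C$ with $u\le U$. Let $\mu$ be its Riesz measure and $F=\{u=U\}$. Then $\mu(\C)\le1$ and $\mu|_F=\mu_\rho|_F$.
\end{lemma}

We also use two elementary bounds. Let $g$ be a real or complex standard Gaussian vector, let $w\in\C^n$ be a unit vector, and let $a\in\C$. Let $\xi,\eta$ be as in Lemma \ref{trans}, and let $\Lambda$ be a fixed matrix. Then
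\begin{equation}\label{sb}
\Prob(|a+w^Tg|\le\eps)\le2\eps,\qquad\Prob(|\xi^T\Lambda\eta|<\eps^2\|\Lambda\|)\le4\eps.
\end{equation}
For real $g$, the first holds because $\Re w$ or $\Im w$ has norm at least $1/\sqrt2$. The second follows by applying the first twice.

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix rationals $0<\alpha_1<\alpha_2<1$, and choose $\theta<1$ with $\theta\alpha_2>\alpha_1$. Put $m=\lfloor\alpha_1n\rfloor$ and $k=\lceil\alpha_2n\rceil$.

\smallskip
\noindent\emph{Step 1: Few residues are small.}
Let $\delta=n^{-L}$ and $t=n^{16}\delta$, where $L\ge16$ will be chosen below. Let $G,G_1$ be standard Gaussian matrices over $\F$, and let $\xi,\eta$ be real standard Gaussian vectors. All of them are independent of each other and of $X_n$. Let $\mathcal E_n$ be the event that \eqref{vec} holds and
\[
N_t(A_n+\delta G+B',\xi,\eta)\ge k\quad\text{for some }B'\in\cN(m,\delta).
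\]
Apply Assumption \ref{a2}(ii) to one entry at a time. This gives $L_0$, depending only on $K$ and $\gamma$, such that for $\sigma=n^{-L_0}$ the laws of $A_n$ and $A_n+\sigma G_1$ are within $n^{-2}$ in total variation. Replace $A_n$ by $A_n+\sigma G_1$, condition on $A_n,G,\xi,\eta$, and use Lemmas \ref{net} and \ref{res}. We get
\[
\Prob(\mathcal E_n)\le n^{-2}+n^{Cn}\delta^{\beta(\theta k-m)},
\]
where $C$ does not depend on $L$. Since $\theta k-m\ge(\theta\alpha_2-\alpha_1)n$, we can fix $L$ so that $\Prob(\mathcal E_n)\le2n^{-2}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{half}
\Prob(\mathcal E_n\mid X_n)\le1/2\quad\text{for all large }n.
\end{equation}
From now on we fix a realization of $(X_n)$ for which Fact \ref{f1} and Lemma \ref{mid} hold, and \eqref{half} holds for every rational pair $(\alpha_1,\alpha_2)$.

\smallskip
\noindent\emph{Step 2: A lower bound for the smallest singular value.}
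Let $B_n$ be negligible with $\|B_n\|_0\le m$ for large $n$. Let $O\subset\D(0,3)$ be open with $\mu_\rho(O)>\alpha_2$. We claim that
\begin{equation}\label{pseudo}
\sup_{z\in O}s_1(A_n+B_n-z)>\delta\quad\text{for all large }n.
\end{equation}
Suppose not, and restrict $n$ to an infinite set on which the inequality fails. Let $B_n'\in\cN(m,\delta)$ correspond to $B_n$. Lemma \ref{net} with $Y=0$ shows that $B_n'$ is negligible.

Put $M_n'=A_n+\delta G+B_n'$, and let $p_n,q_n$ be its two polynomials. Fix a dense sequence $(z_i)$ in $\D(0,3)$. With probability tending to one over $(G,\xi,\eta)$, the following hold:
\begin{enumerate}
\item[(a)] $\|G\|\le n$, \eqref{vec} holds, and $M_n'$ has distinct eigenvalues;
\item[(b)] the conclusion of Lemma \ref{trans} holds for $M_n'$;
\item[(c)] $s_1(M_n'-z_i)\ge\delta n^{-3}$ and $|q_n(z_i)|\ge n^{-4}\|\adj(z_i-M_n')\|$ for all $i\le n$.
\end{enumerate}
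Here (c) follows from \eqref{sb}, since $s_1$ is at least $n^{-1/2}$ times the least distance from a row to the span of the others. By \eqref{half}, for each large $n$ we can fix a value of $(G,\xi,\eta)$ for which (a)--(c) hold and $\mathcal E_n$ fails.

Define $Q_n,T_n$ as in Lemma \ref{det}, using $B_n'$ and $R_n=\delta G$, and set
\[
w_n(z)=\frac1n\log\big(|q_n(z)|\det Q_n\big).
\]
We have $(\det Q_n)\adj(M_n'-z)=\adj(T_n(z))\,Q_n$ and $\|Q_n\|\le1$. Therefore
\[
|q_n(z)|\det Q_n\le n^2\prod_{j\ge2}s_j(T_n(z)).
\]
By Lemma \ref{det}(i), the functions $w_n$ are locally uniformly bounded above and $\limsup w_n\le U$.

Since $m<n$, the matrix $B_n'$ has a zero column, so $s_1(M_n'-z_i)\le n$. Now (c) and the identity $\|\adj M\|\,s_1(M)=|\det M|$ give
\[
|q_n(z_i)|\det Q_n\ge n^{-5}|\det T_n(z_i)|.
\]
By Lemma \ref{det}(ii), $w_n(z_i)\to U(z_i)$ for each $i$.

By Fact \ref{f2}, a subsequence of $w_n$ converges to a subharmonic function $w$ with $w\le U$ almost everywhere and $w(z_i)\ge U(z_i)$ for all $i$. Upper semicontinuity gives $w\ge U$ on $\D(0,3)$. So the Riesz measure of $w$ equals $\mu_\rho$ on this disk. It follows that, along the subsequence, $q_n$ eventually has at least $k$ zeros in $O$, counted with multiplicity.

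For $z\in O$, Lemma \ref{net} and $\|A_n\|\le\sqrt{2n}$ give
\[
s_1(M_n'-z)\le2\delta+2\delta(5+\sqrt{2n})^2+\delta n\le n^2\delta.
\]
By (b), every zero of $q_n$ in $O$ is simple and satisfies $|p_n/q_n'|\le t$. Hence $\mathcal E_n$ holds, which is a contradiction. This proves \eqref{pseudo}.

\smallskip
\noindent\emph{Step 3: The limiting potential.}
Let $\alpha$, $B_n$ and $\mu$ be as in the theorem. Define $T_n$ using $B_n$ and $R_n=0$, and put $u_n=\frac1n\log|\det T_n|$. The Riesz measure of $u_n$ is the ESD of $A_n+B_n$. Pass to a subsequence along which these measures converge to $\mu$ and $u_n\to u$ as in Fact \ref{f2}, allowing $u\equiv-\infty$ for now. Lemma \ref{det}(i) gives $u\le U$ almost everywhere. By the sub-mean inequality this holds everywhere.

Suppose that the open set $\{u<U\}$ has $\mu_\rho$-measure greater than $\alpha$. Choose an open set $O$ with $\overline O\subset\{u<U\}\cap\D(0,3)$, and rationals with $\alpha<\alpha_1<\alpha_2<\mu_\rho(O)$. By Fact \ref{f2}, there is $c>0$ such that $u_n\le U-c$ on $\overline O$ for large $n$.

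On the other hand, \eqref{pseudo} gives points $z_n\in O$ with $s_1(A_n+B_n-z_n)>n^{-L}$. Along a subsequence on which $z_n$ converges, Lemma \ref{det}(ii) gives $u_n(z_n)-U(z_n)\to0$. This is a contradiction.

Thus $\mu_\rho(\{u<U\})\le\alpha<1$. In particular $u\not\equiv-\infty$, and $\mu\in\cL_\alpha$. By Lemma \ref{contact}, the measures $\mu$ and $\mu_\rho$ agree on the contact set, and each gives its complement mass at most $\alpha$. This proves \eqref{tv}. Finally, if $\|B_n\|_0=o(n)$, then $B_n$ has rank $o(n)$, and we may take $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{net}]
The orthogonal projection of $\C^{2n}$ onto the graph of $B$ is
\[
\Pi_B=\begin{pmatrix}I\\B\end{pmatrix}(I+B^*B)^{-1}\begin{pmatrix}I&B^*\end{pmatrix}.
\]
Fix $m$ positions containing the support of $B$. There are at most $n^{2n}$ choices. The $8n^2$ real and imaginary parts of the entries of $\Pi_B$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2n$ in $\beta m$ real variables, with the positive denominator $\det(I+B^*B)$.

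Compare each ratio with all multiples of $\delta/(4n)$ in $[-1,1]$. By Fact \ref{f3}, these comparisons have at most $(Cn^4/\delta)^{\beta m}$ outcomes. Select one matrix for each outcome. This gives a set of the required size, and every $B$ has a representative $B'$ with $\|\Pi_B-\Pi_{B'}\|\le\delta$.

Put $h=2+\|Y\|$ and $s=s_j(Y+B)\le1$. On some subspace of dimension $j$ we have $\|(Y+B)x\|\le s\|x\|$, and hence $\|(x,Bx)\|\le h\|x\|$. Write $\Pi_{B'}(x,Bx)=(x',B'x')$. This vector is within $\delta h\|x\|$ of $(x,Bx)$. Therefore
\[
\|x'\|\ge\|x\|/2,\qquad\|(Y+B')x'\|\le(s+\delta h^2)\|x\|.
\]
The vectors $x'$ form a subspace of dimension $j$, so the min-max principle gives the inequality. The argument is symmetric in $B$ and $B'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mid}]
Fix $B_0\in\C^{n\times n}$ and $1\le k\le n/2$, and let $M=A_n+B_0$. We first show that, for a constant $c_1>0$ independent of $B_0$ and $k$,
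\begin{equation}\label{crowd}
\Prob\big(s_{2k}(M)\le c_1(k/n)^{3/2}\big)\le4^ne^{-k^2}.
\end{equation}

Let $d$ be the distance from row $i$ of $M$ to a subspace of $\C^n$ of codimension at least $k$ that is determined by the other rows. Choose a $k\times n$ matrix $W$ with orthonormal rows which vanishes on this subspace. By the Cauchy--Binet formula, some set $J$ of $k$ columns has $|\det W_J|^2\ge\binom nk^{-1}$.

Condition on all entries except $x=(x_{ij})_{j\in J}$. By Assumption \ref{a2}(i), $x$ has density at most $K^k$. The event $d\le\tau$ implies $\|W_Jx+w\|\le\tau\sqrt n$ for a fixed vector $w$. The set of such $x\in\F^k$ has volume at most $|\det W_J|^{-\beta}$ times that of a ball of radius $\tau\sqrt n$ in $\F^k$. When $\F=\R$, this uses $\det\Re(W_J^*W_J)\ge|\det W_J|^2$, which follows from the concavity of $\log\det$. Consequently, given the other rows,
\begin{equation}\label{dist}
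\Prob(d\le\tau)\le(C\tau n/k)^k,\qquad\E d^{-k/2}\le2(Cn/k)^{k/2}.
\end{equation}

Let $H$ consist of the first $n-k$ rows of $M$. For a set $I$ of $k$ of these rows, add them one at a time to the remaining rows of $H$. Let $v_I$ be the product of the $k$ successive distances to the span of the rows already present. Iterating \eqref{dist} gives $\E v_I^{-k/2}\le2^k(Cn/k)^{k^2/2}$.

The number $v_I^{-2}$ is the principal minor of $(HH^*)^{-1}$ indexed by $I$. So $\sum_Iv_I^{-2}$ is the $k$-th elementary symmetric function of the eigenvalues of $(HH^*)^{-1}$. If $s_{2k}(M)\le s$, then by interlacing $H$ has $k$ singular values at most $s$. Hence $\sum_Iv_I^{-2}\ge s^{-2k}$, and some $I$ has $v_I\le(s\sqrt{en/k})^k$. By Markov's inequality and a union bound, this has probability at most $4^n(Cs(n/k)^{3/2})^{k^2/2}$. This proves \eqref{crowd}.

Apply \eqref{crowd} with $k=\lfloor j/2\rfloor$ and $B_0=B'-z'$. Here $j\ge n^{2/3}$, $B'\in\cN(n,n^{-3})$, and $z'$ runs through a $1/n$-net of $\{|z|\le3\}$. The total failure probability is at most $n^{Cn}e^{-cn^{4/3}}$, which is summable. Lemma \ref{net} transfers the bound to all $B$ and $z$, with the loss of a factor $2$ and an additive error $O(1/n)$. The error is absorbed because $(j/n)^{3/2}\ge n^{-1/2}$.
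\end{proof}

\begin{proof}[Proof of Lemma \ref{det}]
We omit the index $n$ from the matrices. Since $\|Q\|\le1$ and $\|QB\|\le1$, we have $\|T(z)\|_\HS^2\le C(1+|z|^2)n$. This gives the local upper bounds.

Both $Q-I$ and $QB$ are negligible. Thus, if $z_n\to z$, the matrix $T(z_n)-(A-z)$ is the sum of a matrix of rank $o(n)$ and a matrix of Hilbert--Schmidt norm $o(\sqrt n)$. By interlacing and the Hoffman--Wielandt inequality, the singular value distribution of $T(z_n)$ converges to $\nu_z$. For each $\eps>0$, the upper limit in (i) is therefore at most $\int\log(s+\eps)\,d\nu_z(s)$. Letting $\eps\to0$ proves (i).

For (ii), put $Y=A+R-z_n$, $T=T(z_n)$ and $Z=Q-YB^*Q$. From $Q^{-1}=(I+BB^*)Q$ we get
\[
T^{-1}=B^*Q+(Y+B)^{-1}Z.
\]
Since $\|Z\|_\HS\le C\sqrt n$, the $j$-th largest singular value of $Z$ is at most $C\sqrt{n/j}$. The singular value inequality for products now gives
\[
\frac1{s_{2j-1}(T)}\le1+\frac{C\sqrt{n/j}}{s_j(Y+B)},\qquad 2j-1\le n.
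\]
Hence $s_1(T)\ge n^{-L-1}$. By Lemma \ref{mid} and $\|R\|\le1/n$, we also have $s_j(T)\ge c(j/n)^2$ for $j\ge2n^{2/3}$. Together with the bound on $\|T\|_\HS$, these inequalities show that $\frac1n\sum_j\log^2s_j(T)$ is bounded. So the logarithm is uniformly integrable, and (ii) follows from Fact \ref{f1}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{res}]
Let $\Sigma$ be a real matrix whose first column is $\eta$ and whose other columns form an orthonormal basis $W$ of $\xi^\perp$. The first row of $\Sigma^{-1}$ is $\xi^T/(\xi^T\eta)$, and the other rows form $W^T(I-\eta\xi^T/(\xi^T\eta))$. By \eqref{vec}, $\|\Sigma\|\,\|\Sigma^{-1}\|\le n^6$.

Put $M=M_0+\sigma G$ and $\tau=\sigma n^{-6}$. The covariance operator of the Gaussian matrix $\Sigma^{-1}M\Sigma$ is at least $\tau^2I$. We may therefore realize this matrix as $M_1+\tau G'$, where $G'$ is standard Gaussian and independent of $M_1$. Write
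\[
\Sigma^{-1}M\Sigma=\begin{pmatrix}a&x^T\\y&H\end{pmatrix}
\]
and condition on $M_1$ and $H$. Then $x$ and $y$ are independent Gaussian vectors over $\F$, with covariance $\tau^2I$ and some means. Moreover,
\[
q(z)=(\xi^T\eta)\det(z-H),\qquad\frac{p(z)}{\det(z-H)}=z-a-x^T(z-H)^{-1}y.
\]
For a simple eigenvalue $\zeta$ of $H$, choose right and left eigenvectors with $l_\zeta^Tr_\zeta=1$. Taking residues gives
\begin{equation}\label{residue}
\frac{p(\zeta)}{q'(\zeta)}=-\frac{(x^Tr_\zeta)(y^Tl_\zeta)}{\xi^T\eta}.
\end{equation}

Let $J$ be a set of simple eigenvalues of $H$, closed under conjugation if $\F=\R$. Let $\mathsf R$ and $\mathsf L$ have columns $r_\zeta$ and $l_\zeta$, $\zeta\in J$. We claim that
\begin{equation}\label{neg}
\E\prod_{\zeta\in J}|x^Tr_\zeta|^{-\theta\beta}\le(C\tau^{-\theta\beta})^{|J|}\det(\mathsf R^*\mathsf R)^{-\theta\beta/2}.
\end{equation}
Suppose first that all the $r_\zeta$ have coordinates in $\F$. Given the preceding linear forms, $x^Tr_\zeta$ is Gaussian over $\F$. Its standard deviation is $\tau$ times the distance from $r_\zeta$ to the span of the preceding columns. The product of these distances is $\det(\mathsf R^*\mathsf R)^{1/2}$. Since $\theta<1$, a standard Gaussian $g\in\F$ satisfies $\sup_b\E|b+g|^{-\theta\beta}<\infty$. This gives \eqref{neg}.

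If $\F=\R$, choose real eigenvectors for real eigenvalues and conjugate eigenvectors for conjugate eigenvalues. Replace each pair $(r,\bar r)$ by $(\sqrt2\,\Re r,\sqrt2\,\Im r)$. This is a unitary change of columns, so it preserves $\det(\mathsf R^*\mathsf R)$. Also,
\[
|x^Tr|\,|x^T\bar r|\ge|\sqrt2\,x^T\Re r|\,|\sqrt2\,x^T\Im r|.
\]
So \eqref{neg} holds in this case too.

The same bound holds for $y$ and $\mathsf L$. Since $\mathsf L^T\mathsf R=I$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
\det(\mathsf R^*\mathsf R)\det(\mathsf L^*\mathsf L)\ge1.
\]
Thus the eigenvectors drop out when the two bounds are multiplied. By \eqref{residue},
\[
\E\prod_{\zeta\in J}|p(\zeta)/q'(\zeta)|^{-\theta\beta}\le(Cn^4\tau^{-4})^n.
\]
If $N_t\ge k$, then the zeros counted by $N_t$ form one of these sets $J$, and the product is at least $t^{-\theta\beta k}$. Markov's inequality and a union bound over at most $2^n$ sets finish the proof.
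\end{proof}

\begin{proof}[Proof of Lemma \ref{trans}]
Put $\Lambda(z)=\adj(z-M)$. It never vanishes, because the eigenvalues of $M$ are distinct. Since $|p(z)|=s_1(M-z)\|\Lambda(z)\|$, it suffices to show that
\[
|q'(\zeta)|\ge n^{-14}\|\Lambda(\zeta)\|
\]
at every zero $\zeta$ of $q$ with $|\zeta|\le3$.

Let $\xi_0,\eta_0,\xi_1,\eta_1$ be standard Gaussian vectors in $\R^n$, and let $s,t$ be uniform on $[0,1/n]$, all independent. Set $\xi=\xi_0+s\xi_1$ and $\eta=\eta_0+t\eta_1$. The law of $(\xi,\eta,\xi_1,\eta_1)$ is within $O(n^{-1/2})$ in total variation of that of four independent standard Gaussian vectors. We may therefore work with these $\xi,\eta$. Define
\[
d=\xi_1^T\Lambda\eta_1,\qquad g_1=\xi_1^T\Lambda\eta,\qquad g_2=\xi^T\Lambda\eta_1.
\]
We show that, with probability $1-O(n^{-1/2})$, all the zeros in question satisfy
\begin{equation}\label{three}
|d|\ge n^{-4}\|\Lambda\|,\qquad\max(|g_1|,|g_2|)\ge n^{-7}|d|,\qquad|q'|\ge n^{-3}\max(|g_1|,|g_2|).
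\end{equation}

\smallskip
\noindent\emph{First inequality.}
Under the law of four independent vectors, condition on $\xi,\eta$. Almost surely $q$ has degree $n-1$. Apply \eqref{sb} with $\eps=n^{-2}$ at each of its zeros.

\smallskip
\noindent\emph{Second inequality.}
Condition on $\xi_0,\eta_0,\xi_1,\eta_1$. Then $g_1=f_1+td$ and $g_2=f_2+sd$, where $f_1,f_2,d$ are fixed polynomials of degree less than $n$. We may assume $d\not\equiv0$. There is a nonzero polynomial $\Phi$ in two variables, of degree at most $2n$, such that
\[
\Phi(-f_2/d,-f_1/d)\equiv0.
\]
Indeed, after multiplication by $d^{2n}$ this is a system of at most $2n^2+1$ homogeneous linear equations in $(2n+1)(n+1)$ coefficients. If the second inequality fails at any $z$, then $\Phi$ has a complex zero within $n^{-7}$ of $(s,t)$ in each coordinate.

Let $\Psi$ run through $\Phi$ and its nonzero partial derivatives of all orders. There are $O(n^2)$ of them. With probability $1-O(1/n)$, for every $\Psi$, the point $s$ is at distance at least $n^{-5}$ from all zeros of $\Psi(\cdot,t)$, and the same holds for $t$ and $\Psi(s,\cdot)$. On this event $\Psi(s,t)\ne0$, and both logarithmic partial derivatives of $\Psi$ at $(s,t)$ have modulus at most $2n^6$. By induction,
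\[
|\partial_s^i\partial_t^j\Phi(s,t)|\le(2n^6)^{i+j}|\Phi(s,t)|.
\]
For complex $|h|,|h'|\le n^{-7}$ and $n\ge6$, Taylor's formula gives
\[
|\Phi(s+h,t+h')-\Phi(s,t)|\le(e^{4/n}-1)|\Phi(s,t)|<|\Phi(s,t)|.
\]
So $\Phi$ has no such zero.

\smallskip
\noindent\emph{Third inequality.}
Condition on everything except $s$. Then $q=f+sg_1$, where $f$ and $g_1$ are fixed polynomials, and we may assume $g_1\not\equiv0$. Put $\phi=-f/g_1$. If $q(\zeta)=0$ and $|q'(\zeta)|<n^{-3}|g_1(\zeta)|$, then $\phi(\zeta)=s$ and $|\phi'(\zeta)|<n^{-3}$.

If $\phi$ is constant, this happens for at most one $s$. Otherwise $\zeta$ lies on the real algebraic curve $\Im(f\overline{g_1})=0$, which has degree at most $2n$. By Crofton's formula, its length in $\{|z|\le3\}$ is $O(n)$. The image under $\phi$ of the part where $|\phi'|<n^{-3}$ thus has length $O(n^{-2})$, and it contains $s$ with probability $O(1/n)$. The same argument applies to $t$ and $g_2$. This proves \eqref{three}.
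\end{proof}

\begin{proof}[Proof of Lemma \ref{contact}]
By Jensen's formula, the mean of $u$ on $\{|z|=r\}$, divided by $\log r$, tends to $\mu(\C)$. Since $u\le U$, we get $\mu(\C)\le1$.

Put $h=U-u\ge0$. For $z_0\in F$, Jensen's formula gives
\begin{equation}\label{jensen}
0\le\frac1{2\pi}\int_0^{2\pi}h(z_0+re^{i\vartheta})\,d\vartheta=\int_0^r\frac{\mu_\rho(\D(z_0,s))-\mu(\D(z_0,s))}{s}\,ds.
\end{equation}
Using this at radius $2r$, we obtain $\mu(\D(z_0,r))\le Cr^2$. Hence the singular part of $\mu$ does not charge $F$.

Let $f$ be the density of the absolutely continuous part of $\mu$, and let $f_\rho$ be the density of $\mu_\rho$. Almost every $z_0\in F$ is a density point of $F$ at which the two measures have symmetric derivatives $f(z_0)$ and $f_\rho(z_0)$. At such a point, $h_r(z)=r^{-2}h(z_0+rz)$ tends to zero locally in measure as $r\to0$.

For a large constant $C$, the functions $C|z|^2-h_r(z)$ are subharmonic, are at most $C|z|^2$, and vanish at $0$. By Fact \ref{f2} they are relatively compact in $L^1_{\rm loc}$. Therefore $h_r\to0$ in $L^1_{\rm loc}$. By \eqref{jensen}, the integral of $h_r$ over the unit disk tends to $\frac{\pi^2}4(f_\rho(z_0)-f(z_0))$. Thus $f=f_\rho$ almost everywhere on $F$.
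\end{proof}

\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{sec5}

For Theorem \ref{thm2} we prescribe one eigenvalue for each entry that we change. Theorem \ref{thm1} then determines the distribution of all the others. We need three more facts and two lemmas. The lemmas are again proved last.

\begin{fact}[\cite{HRW}]\label{f4}
Let $\mathcal V\subset\C^{n\times n}$ be a linear subspace of dimension at least $n$ that contains a matrix of nonzero trace. For generic $A\in\C^{n\times n}$, the polynomials $\det(z-A-B)$, $B\in\mathcal V$, contain a nonempty Zariski open set of monic polynomials of degree $n$.
\end{fact}

\begin{fact}\label{f5}
Let $w\not\equiv-\infty$ be subharmonic on $\C$ with $w\le C\log(2+|z|)$, and let $\tau$ be its Riesz measure. As $r\to\infty$, the mean and the maximum of $w$ on $\{|z|=r\}$ both equal $(\tau(\C)+o(1))\log r$. The average of $|w|$ over $\D(0,r)$ is $O(\log r)$.
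\end{fact}

For the mean $\mathsf m(r)$ this is Jensen's formula. For the maximum $\mathsf M(r)$, Harnack's inequality gives $\mathsf M(r)\le\frac2{\lambda+1}\mathsf M(\lambda r)+\frac{\lambda-1}{\lambda+1}\mathsf m(\lambda r)$ for every $\lambda>1$. Divide by $\log r$, and let $r$ and then $\lambda$ tend to infinity. The last assertion follows from $|w|=2w^+-w$.

\begin{fact}[Gaussian form of Kashin's theorem \cite{Ka}]\label{f6}
For each $\lambda<1$ there is $c>0$ with the following property. If $N$ is large, $k\le\lambda N$, and $\Gamma$ is an $N\times k$ real standard Gaussian matrix, then with probability at least $1-e^{-cN}$ we have $\|\Gamma y\|_1\ge cN\|y\|$ for all $y\in\R^k$.
\end{fact}

This form follows from the bound $\Prob(\|\Gamma y\|_1\le\eps N)\le(C\eps)^N$ for unit $y$, an $\eps/6$-net of the sphere, and the bound $\|\Gamma\|\le3\sqrt N$.

Given a set $S$ of positions, call $(\zeta_1,\dots,\zeta_k)$ \emph{assignable} if $\prod_i(z-\zeta_i)$ divides $\det(z-A_n-B)$ for some $B\in\F^{n\times n}$ supported on $S$.

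\begin{lemma}\label{place}
Almost surely, the following hold for every $n$ and every set $S$ of $k<n$ positions. If $\F=\C$, the assignable tuples are dense in $\C^k$. If $\F=\R$, $k$ is even and $S$ lies in one row, they are dense among the tuples $(\zeta_1,\bar\zeta_1,\dots,\zeta_{k/2},\bar\zeta_{k/2})$.
\end{lemma}

\begin{lemma}\label{krylov}
Let $X$ be an $n\times n$ real standard Gaussian matrix, and let $k<n$. The space $V_k=\operatorname{span}(X^{-1}e_1,\dots,X^{-k}e_1)$ is uniformly distributed among the $k$-dimensional subspaces of $\R^n$, and it is independent of the first row of $X$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix an outcome for which Theorem \ref{thm1} and Lemma \ref{place} hold.

\smallskip
\noindent\emph{Part (i).}
If $m_n=o(n)$, Theorem \ref{thm1} applies to every sequence of completions. Otherwise $m_n\ge\eps n$ infinitely often, for some $\eps\in(0,1)$. For these $n$, Lemma \ref{place} gives a completion with $\lfloor\eps n\rfloor$ eigenvalues outside $\D(0,3)$. So the circular law fails.

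\smallskip
\noindent\emph{Parts (ii) and (iii), necessity.}
For any completions $M_n$, the matrix $M_n-A_n$ has rank $o(n)$ and at most $m_n$ nonzero entries. So Theorem \ref{thm1} applies. The ESD of a real matrix is invariant under conjugation.

\smallskip
\noindent\emph{Parts (ii) and (iii), sufficiency.}
Let $\mu\in\cL_\alpha$ have potential $u$ and contact set $F$. Put $a=1-\mu_\rho(F)\le\alpha$ and $\nu=\mu|_{\C\setminus F}$. By Lemma \ref{contact},
\[
\mu=\mu_\rho|_F+\nu,\qquad\nu(\C)\le a.
\]
In part (iii), $u(z)-u(\bar z)$ agrees almost everywhere with a harmonic function. By Fact \ref{f5} this function has logarithmic growth, so it is constant. It is odd under conjugation, so it is zero. Hence $F$ and $\nu$ are invariant under conjugation.

Choose even integers $k_n\le\min(m_n,n-1)$ with $k_n/n\to a$, and choose $k_n$ of the missing positions. By Lemma \ref{place}, there are matrices $B_n$ supported on these positions such that $A_n+B_n$ has eigenvalues $\zeta_1,\dots,\zeta_{k_n}$ with
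\[
\frac1n\sum_{i\le k_n}\delta_{\zeta_i}\longrightarrow\nu+(a-\nu(\C))\delta_\infty
\]
weakly on the Riemann sphere. Let $\mu'$ be any subsequential vague limit of the ESD of $A_n+B_n$. Then $\mu'=\nu+\tau$, where $\tau\ge0$ and $\tau(\C)\le1-a$. By Theorem \ref{thm1}, $\mu'\in\cL_a$. Let $u'$ and $F'$ be its potential and contact set. We must show that $\tau=\mu_\rho|_F$.

Let $V(z)=\int_F\log|z-\zeta|\,d\mu_\rho(\zeta)$. This function is continuous, and it is harmonic outside the nonempty compact set $F_0=F\cap\operatorname{supp}\mu_\rho$. At infinity it equals $(1-a)\log|z|+o(1)$.

The Laplacian of $u'-u+V$ is $2\pi\tau$. So there is a subharmonic function $w$ with
\[
w+u=u'+V.
\]
This identity holds everywhere, because it holds almost everywhere and both sides are subharmonic. On $F$ we have $u'\le U=u$, and hence $w\le V$ there. Fact \ref{f5}, applied to $u$, $u'$ and $V$, and the sub-mean inequality give $w\le C\log(2+|z|)$. Applying Fact \ref{f5} to $w$, we obtain $w\le(1-a+o(1))\log|z|$.

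For $\eps>0$, consider $w-V-\eps(V-\min V)$. It is upper semicontinuous on $\C$, subharmonic outside $F_0$ and nonpositive on $F_0$, and it tends to $-\infty$ at infinity. By the maximum principle it is nonpositive everywhere. Letting $\eps\to0$ gives $w\le V$, and therefore $u'\le u$.

It follows that $F'\subset F$. Since $\mu_\rho(F')\ge1-a=\mu_\rho(F)$ and $\nu(F)=0$, Lemma \ref{contact} gives
\[
\tau\ge\mu'|_{F'}=\mu_\rho|_{F'}=\mu_\rho|_F.
\]
As $\tau(\C)\le1-a$, equality holds. Thus every subsequential limit equals $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $X=X_n$, $k=\lceil an\rceil$ and $v_j=X^{-j}e_1$ for $j\ge0$. Let $\Pi$ be the orthogonal projection onto $V_k=\operatorname{span}(v_1,\dots,v_k)$. Let $S$ be the set of columns in which the first row of $D_n$ is zero. By Lemma \ref{krylov} and standard Gaussian tail bounds, with probability at least $1-e^{-cn}$ for large $n$,
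\begin{gather}
\|X\|\le3\sqrt n,\qquad\|\Pi X^Te_1\|\le2\sqrt{an},\qquad\|\Pi e_1\|^2\le\frac{2a}{1+a},\label{good1}\\
\|v\|\le\frac{C_1}{\sqrt n}\sum_{j\in S}|v(j)|\quad\text{for all }v\in V_k.\label{good2}
\end{gather}
For \eqref{good2}, represent $V_k$ as the range of an $n\times k$ Gaussian matrix. Bound its norm by $3\sqrt n$, and apply Fact \ref{f6} to the rows indexed by $S$. The constant $C_1$ depends on $a$ and $\alpha$. For $a\le\alpha/2$ we can take $\lambda=3/4$, so that $C_1$ depends only on $\alpha$.

Assume \eqref{good1} and \eqref{good2}, and put
\[
w=\frac{e_1-\Pi e_1}{\|e_1-\Pi e_1\|^2},\qquad b_0=-\Pi X^Tw.
\]
Then $w\perp V_k$, $w^Te_1=1$ and $\|w-e_1\|^2=\|w\|^2-1\le2a/(1-a)$. Hence
\[
\|b_0\|\le\|\Pi X^Te_1\|+\|X\|\,\|w-e_1\|\le7\sqrt{an/(1-a)}.
\]
For $1\le j\le k$ we have $b_0^Tv_j=-w^Tv_{j-1}$. This equals $-1$ for $j=1$ and $0$ for $j\ge2$.

We now replace $b_0$ by a vector with small coordinates, as in Kashin's representation \cite{LV}. Put $\kappa=7C_1\sqrt{a/(1-a)}$. By \eqref{good2},
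\[
|b_0^Tv|\le\kappa\sum_{j\in S}|v(j)|\quad\text{for all }v\in V_k.
\]
By the Hahn--Banach theorem, there is a vector $b$ supported on $S$ such that $\|b\|_\infty\le\kappa$ and $b^Tv=b_0^Tv$ on $V_k$. Take the one of least Euclidean norm. If \eqref{good1} or \eqref{good2} fails, or if $k\ge n$, take $b=0$. Define $M_n=n^{-1/2}(X+e_1b^T)$. Then (i) holds.

On the event \eqref{good1}--\eqref{good2}, the matrix $X+e_1b^T$ maps $v_1$ to $0$ and $v_j$ to $v_{j-1}$ for $2\le j\le k$. So it is nilpotent on the invariant subspace $V_k$, and (iii) follows from the Borel--Cantelli lemma.

Finally, $M_n-A_n$ has rank at most one and norm at most $\kappa$. Replacing $A_n$ by $M_n$ changes the normalized trace of a word of length $\ell$ by at most $\ell\kappa(\|A_n\|+\kappa)^{\ell-1}/n$. The expectation of this bound tends to zero. The same estimate applies to words in several independent copies. Since independent copies of $A_n$ converge jointly to free circular variables (see \cite{AB}), (ii) follows.
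\end{proof}

\begin{proof}[Proof of Lemma \ref{place}]
The law of $A_n$ has a density, and there are finitely many sets $S$ for each $n$. So it suffices to fix $S$ and prove the statement for Lebesgue almost every matrix $A$.

Let $\F=\C$. Enlarge $S$ to a set $S'$ of $n$ positions, one of which is diagonal. Consider the Jacobian determinant of the coefficients of the characteristic polynomial with respect to the entries in $S'$. By Fact \ref{f4}, it is a nonzero polynomial on $\C^{n\times n}$. For almost every $A$ it does not vanish at $A$, and $A$ has distinct eigenvalues.

For such $A$, the eigenvalues of $A+B$ are holomorphic functions of $B\in\C^S$ near $0$, and their Jacobian has rank $k$. Some $k$ of them therefore fill an open subset of $\C^k$. The assignable tuples form a constructible set, by Chevalley's theorem. A constructible set with nonempty interior is dense.

Let $\F=\R$, with $S$ in row $i$. We identify $S$ with a set of columns. Then
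\[
\det(z-A-e_ib^T)=\det(z-A)-\sum_{j\in S}b_jc_j(z),\qquad c_j(z)=e_j^T\adj(z-A)e_i.
\]
For almost every $A$, the vector $e_i$ is cyclic. Expanding $(z-A)^{-1}e_i$ at infinity then shows that the real polynomials $c_j$ are linearly independent. Thus $\det(c_j(\zeta_l))_{j\in S,\,l\le k}$ is a nonzero polynomial on $\C^k$, and it is nonzero on a dense set of tuples of conjugate pairs.

The points of such a tuple are distinct, and the system $\sum_{j\in S}b_jc_j(\zeta_l)=\det(\zeta_l-A)$, $l\le k$, has a unique solution. The system is invariant under conjugation, so the solution is real.
\end{proof}

\begin{proof}[Proof of Lemma \ref{krylov}]
With $V_0=\{0\}$, we have $V_j=\{v:Xv\in\R e_1+V_{j-1}\}$. By induction, $V_j$ is determined by rows $2,\dots,n$. This proves the independence.

For the distribution we use the conditioning argument behind the Hessenberg reduction of Gaussian matrices. Let $Y=X^{-1}$ and $v_j=Y^je_1$. Let $\mathcal O_j$ be the group of orthogonal matrices fixing $V_j$ pointwise. We claim that, given $v_1,\dots,v_j$, the law of $Y$ is invariant under left multiplication by $\mathcal O_j$.

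This is clear for $j=0$. Suppose that it holds for $j$. Under the conditioning, $v_j$ is a fixed vector, so $v_{j+1}=Yv_j$ is an $\mathcal O_j$-equivariant function of $Y$. Conditioning further on $v_{j+1}$ preserves invariance under its stabilizer, which is $\mathcal O_{j+1}$. This proves the claim.

Almost surely $e_1$ is cyclic, so the component of $v_{j+1}$ in $V_j^\perp$ is nonzero for $j<n$. By the claim, its direction is conditionally uniform in $V_j^\perp$. Hence $V_k$ has the law of the span of $k$ independent standard Gaussian vectors.
\end{proof}

\end{document}
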